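# Online Regression with Bounded Noise: How Often Must the Target Be Missed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner receives labels lying within $\varepsilon$ of an unknown linear function. We determine, up to absolute constants, the minimax number of rounds on which its prediction is farther than $a\varepsilon$ from the value of that function. Over $T$ rounds this number is bounded for $a>2$, has order $\ln T$ for $1<a\le 2$, and is linear for $a\le 1$. We also find the optimal rate for deterministic algorithms that predict with a weight vector, including passive-aggressive algorithms; it is linear for every $a<2$. Under a pseudorandomness assumption, $a=2$ is also the threshold for polynomial-time algorithms.

**Running title:** Missing the Target in Online Regression.

**Key-words:** Online learning, regression, bounded noise, passive-aggressive algorithms, minimax bounds.

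## 1 Introduction

Censor, Reich and Zaslavski [6] gave step-size conditions under which the passive-aggressive algorithms of Crammer et al. [7] retain their loss bounds. Their Theorem 3.3 assumes that some vector $u$ satisfies $|y_t-\langle u,x^t\rangle|\le\varepsilon$ on all rounds. It bounds the number of predictions $\hat y_t$ at distance at least $2\varepsilon$ from the label $y_t$. When the labels are inexact measurements, the quantity of interest is $\langle u,x^t\rangle$ itself. We therefore ask: *on how many rounds must a learner miss $\langle u,x^t\rangle$ by more than $a\varepsilon$?* The learner cannot in general tell whether it has missed, and its bound must hold for all vectors $u$ that fit the data.

Scale the problem so that $\varepsilon=1$, $\|x^t\|\le1$ and $\|u\|\le B$. The triangle inequality turns [6, Theorem 3.3] into a bound for $a=3$. It turns the squared-loss bound of [7] into the bound $B^2/(a-2)^2$ for $a>2$, and gives nothing for $a\le2$. The $H^\infty$ bound for the LMS algorithm [10] compares predictions directly with $\langle u,x^t\rangle$, but yields only $(B^2+T)/a^2$ misses in $T$ rounds.

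We prove that, for $a>1$ and $B\ge10a$, the minimax number of misses is within absolute constant factors of

$$\Psi:=\min\left\{T,\ K+D\ln\left(2+\min\left\{\frac TD,\frac1{(a-2)_+}\right\}\right)\right\},\qquad D:=\frac{B^2}{(a-1)^2}. \tag{1.1}$$

Here up to $K$ labels may be arbitrary, $c_+:=\max\{c,0\}$ and $1/0:=+\infty$. Thus every tolerance above the noise level can be met on all but logarithmically many rounds, and the logarithm is necessary exactly when $a\le2$.

For $a=2+\delta$ with $\delta$ small, the best bound independent of $T$ has order $B^2\ln(1/\delta)$. We show that deterministic algorithms that predict with a weight vector achieve only $B^2/\delta$. They need order $B\sqrt T$ misses at $a=2$, and a constant fraction of all rounds below $2$. Our optimal algorithms integrate over $R^n$, and we give conditional evidence that for $a<2$ they have no efficient substitute. We do not settle whether (1.1) can be attained efficiently for $2\le a<5/2$.

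Related questions have been studied in other models. A factor of two between central and interpolatory estimates is classical in set-membership estimation [13]. The mistake bound for quantum states in [1] uses the tolerance $a=3$. For misspecified regression with independent samples, Amortila, Cao and Krishnamurthy [2] bound the probability of errors exceeding a constant multiple of the misspecification, and Li, Han and Jun [12] find the best approximation factor for proper learners. Closest in spirit is the work of Wu, Grama and Szpankowski [15], who count online mistakes against hidden true labels from a finite set and obtain upper bounds polylogarithmic in $T$ for Littlestone classes. To our knowledge, the rate (1.1) and its transition at $a=2$ are new.

Several of our tools are borrowed. The multiplicative update resembles Blum's Winnow algorithm for specialists [5], and comparison with a shifted Gaussian comes from PAC-Bayesian margin analysis [11]. Knockout tournaments give lower bounds in online load balancing [4]. The hardness proof combines the Chebyshev approximation of conjunctions [14] with the method of [9]; polynomials of degree about $\sqrt k$ serve a similar purpose in [8].

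Section 2 contains the algorithms and Section 3 the matching lower bound. Weight-vector algorithms are treated in Section 4 and polynomial-time algorithms in Section 5.

## 2 A multiplicative framework

On round $t=1,\dots,T$ the learner sees $x^t\in R^n$ with $\|x^t\|\le1$, predicts $\hat y_t\in R$, and then sees $y_t\in R$. For $u\in R^n$ and $a>0$, the sets of *misses* and *outliers* are

$$E_a(u):=\{t\mid |\hat y_t-\langle u,x^t\rangle|>a\},\qquad V(u):=\{t\mid |y_t-\langle u,x^t\rangle|>1\}. \tag{2.1}$$

We call $u$ *consistent* if $V(u)=\emptyset$. This is the hypothesis of [6, Theorem 3.3] with $\varepsilon=1$. For a general $\varepsilon$ and instances of norm at most $r_0$, replace $\|u\|$ by $r_0\|u\|/\varepsilon$ in all bounds. We write $\mathbf 1[\cdot]$ for the indicator of a condition.

**Algorithm 2.1** ***Multiplicative Framework for Regression***

**Initialization:** *Choose a probability measure $\mu_1$ on $R^n$.*

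**Iterative step:** *(1) Using $\mu_t$ and $x^t$, choose a prediction $\hat y_t$.*

*(2) After seeing $y_t$, choose a Borel function $g_t:R\to[1/2,3/2]$ such that*

$$Z_t:=\int g_t(\langle v,x^t\rangle)\,d\mu_t(v)\le1. \tag{2.2}$$

*(3) Update:*

$$d\mu_{t+1}(v)=Z_t^{-1}g_t(\langle v,x^t\rangle)\,d\mu_t(v). \tag{2.3}$$

**Lemma 2.2** *Let $\nu$ be a probability measure with density $\varphi$ with respect to $\mu_1$, and put $G_t:=\int\ln g_t(\langle v,x^t\rangle)\,d\nu(v)$. Then*

$$\sum_{t=1}^TG_t\le\int\ln\varphi\,d\nu. \tag{2.4}$$

**Proof.** Let $W(v):=\prod_tg_t(\langle v,x^t\rangle)$. By (2.2) and (2.3), $\int W\,d\mu_1=\prod_tZ_t\le1$. Jensen's inequality gives

$$\int\ln(W/\varphi)\,d\nu\le\ln\int (W/\varphi)\,d\nu\le\ln\int W\,d\mu_1\le0,$$

which is (2.4). ■

### 2.1 Special cases

In this subsection $\mu_1=\mathcal N(0,\sigma^2I)$ and $\nu=\mathcal N(u,\sigma^2I)$. Lemma 2.2 becomes

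$$\sum_{t=1}^TG_t\le\frac{\|u\|^2}{2\sigma^2},\qquad G_t=\mathbb E\ln g_t(\langle u,x^t\rangle+\xi_t), \tag{2.5}$$

where $\xi_t$ is a centered Gaussian variable of variance at most $\sigma^2$. We use the standard estimate

$$\Pr(|\xi_t|>h)\le e^{-h^2/(2\sigma^2)},\qquad h>0. \tag{2.6}$$

The first special case predicts the center of a heaviest interval. Given $a>1$ and $L>0$, put $h:=(a-1)/2$, $\sigma^2:=h^2/(2L)$ and $I(y):=[y-1-h,\,y+1+h]$. Choose

$$\begin{aligned}
\hat y_t&\in\operatorname*{argmax}_{y\in R}\ \mu_t\{v\mid\langle v,x^t\rangle\in I(y)\},\\
g_t(z)&:=1+\tfrac12\mathbf 1[z\in I(y_t)]-\tfrac12\mathbf 1[z\in I(\hat y_t)].
\end{aligned} \tag{2.7}$$

The maximum exists because the function being maximized is upper semicontinuous and vanishes at infinity. Maximality gives (2.2).

**Theorem 2.3** *For every sequence of examples and every $u\in R^n$, rule (2.7) satisfies*

$$\operatorname{card}(E_a(u))\le\frac{10L\|u\|^2}{(a-1)^2}+3Te^{-L}+3\operatorname{card}(V(u)). \tag{2.8}$$

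**Proof.** Let $t\notin V(u)$ and $z=\langle u,x^t\rangle+\xi$ with $|\xi|\le h$. Then $z\in I(y_t)$, so $g_t(z)\ge1$. If also $t\in E_a(u)$, then $|z-\hat y_t|>a-h=1+h$, so $g_t(z)=3/2$. Hence

$$\ln g_t(z)\ge\mathbf 1[t\in E_a(u)]\ln\tfrac32. \tag{2.9}$$

For arbitrary $t$ and $z$ we have $\ln g_t(z)\ge\ln\frac32-\ln3$. Together with (2.6), this gives, for every $t$,

$$G_t\ge\mathbf 1[t\in E_a(u)]\ln\tfrac32-\left(e^{-L}+\mathbf 1[t\in V(u)]\right)\ln3.$$

Sum over $t$ and apply (2.5), whose right-hand side is $4L\|u\|^2/(a-1)^2$. The result follows since $4/\ln\frac32<10$ and $\ln3/\ln\frac32<3$. ■

The term $Te^{-L}$ comes from the Gaussian tails. When $a>2$, the learner can stay passive on rounds with a small residual. On the other rounds, a small linear part in $g_t$ can pay for the tails.

Let $a=2+\delta$ with $0<\delta\le1/2$, and put $\sigma^{-2}:=8\ln(2/\delta^2)$. Let $\psi$ be the continuous odd function that equals $\delta z/2$ on $[0,1]$, equals $1/2$ on $[3/2,\infty)$, and is affine on $[1,3/2]$. It is nondecreasing. By the intermediate value theorem we can choose $\hat y_t$ so that

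$$\int\psi(\langle v,x^t\rangle-\hat y_t)\,d\mu_t(v)=0. \tag{2.10}$$

With $s_t:=\operatorname{sign}(y_t-\hat y_t)$, set

$$g_t(z):=\begin{cases}1,&\text{if }|y_t-\hat y_t|\le1+\delta,\\ 1+s_t\psi(z-\hat y_t),&\text{otherwise.}\end{cases} \tag{2.11}$$

Then (2.2) holds with equality.

**Theorem 2.4** *For every sequence of examples and every $u\in R^n$, rule (2.10)–(2.11) satisfies*

$$\operatorname{card}(E_{2+\delta}(u))\le16\|u\|^2\ln(2/\delta^2)+4\operatorname{card}(V(u)). \tag{2.12}$$

**Proof.** By (2.5), it suffices to show that

$$G_t\ge\tfrac14\mathbf 1[t\in E_{2+\delta}(u)]-\mathbf 1[t\in V(u)]. \tag{2.13}$$

For $t\in V(u)$ this follows from $G_t\ge-\ln2>-3/4$. If $t\notin V(u)$ and $|y_t-\hat y_t|\le1+\delta$, then $t$ is not a miss and $G_t=0$.

In the remaining case,

$$r_t:=s_t(\langle u,x^t\rangle-\hat y_t)\ge|y_t-\hat y_t|-1>\delta,$$

and $r_t>2$ if $t$ is a miss. Since $\psi$ is odd and $\xi_t$ is symmetric, $G_t=F(r_t)$, where

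$$F(r):=\mathbb E\ln(1+\psi(r+\xi_t))$$

is nondecreasing. We need only check that $F(\delta)\ge0$ and $F(2)\ge1/4$.

By (2.6), $p:=\Pr(|\xi_t|>1/2)\le\delta^2/2\le1/8$. When $|\xi_t|\le1/2$, both $\xi_t+\delta$ and $\xi_t-\delta$ lie in $[-1,1]$. Symmetry and monotonicity therefore give

$$\begin{aligned}
\mathbb E\,\psi(\delta+\xi_t)&=\tfrac12\mathbb E\left[\psi(\xi_t+\delta)-\psi(\xi_t-\delta)\right]\ge(1-p)\delta^2/2,\\
\mathbb E\,\psi(\delta+\xi_t)^2&\le(1-p)\delta^2/4+p/4.
\end{aligned}$$

Since $\ln(1+c)\ge c-c^2$ for $|c|\le1/2$, we obtain

$$F(\delta)\ge\tfrac14\left((1-p)\delta^2-p\right)\ge0.$$

Finally, $\psi(2+\xi_t)=1/2$ when $|\xi_t|\le1/2$, so $F(2)\ge\ln\frac32-\frac18\ln3>\frac14$. ■

## 3 The minimax number of misses

For an integer $K\ge0$, define

$$M_a^n(T,B,K):=\inf\ \sup\ \mathbb E\operatorname{card}(E_a(u)),\qquad M_a(T,B,K):=\sup_nM^n_a(T,B,K). \tag{3.1}$$

The infimum is over all randomized online algorithms in $R^n$. The inner supremum is over sequences of $T$ examples, fixed in advance, and vectors $u$ with $\|u\|\le B$ and $\operatorname{card}(V(u))\le K$. The algorithms of Section 2 are deterministic, so our upper bounds also hold for adaptively chosen examples.

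The lower bound hides the target in a family of tournaments. The learner finds out which matches involved the target only after it has predicted them.

**Lemma 3.1** *Let $a>1$, let $m$ and $H$ be positive integers, and put $J:=2^H-1$. Assume that*

$$mJ\le T,\qquad J(a-2)<a-1,\qquad 4+68m(a-1)^2\le B^2. \tag{3.2}$$

*Then $M_a(T,B,0)\ge mH/4$.*

**Proof.** Put $b:=(3-2a)_+$, $\theta:=(a-1)/J$ and $A:=2-b+\theta$. Then

$$0<1-b\le2(a-1)\qquad\text{and}\qquad A>a. \tag{3.3}$$

Indeed, for $a<2$ we have $2-b=\min\{2,2a-1\}>a$. For $a\ge2$ we have $b=0$, and $\theta>a-2$ by (3.2).

Take $m$ disjoint complete binary trees of depth $H$. Call their leaves *players* and their $mJ$ internal nodes *matches*. Number the matches so that children precede parents. Choose orthonormal vectors $e_0$, $e_i$ for each player $i$, and $f_t$ for each match $t$. Let $\omega,s_1,\dots,s_{mJ}$ be independent uniform signs.

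Match $t$ is played between the winner $i$ of its left subtree and the winner $j$ of its right subtree. Player $i$ wins if $s_t=1$, and player $j$ wins otherwise. The example on round $t$ is

$$x^t:=\tfrac12(e_0+e_i-e_j+f_t),\qquad y_t:=s_t(1-b+\theta). \tag{3.4}$$

Fill any remaining rounds with the example $(0,0)$. Let $\mathcal C$ be the set of the $m$ tournament winners, and define

$$u:=2\Big(\omega b\,e_0+2(1-b)\sum_{i\in\mathcal C}e_i+\theta\sum_{t=1}^{mJ}s_tf_t\Big). \tag{3.5}$$

We have $\|x^t\|=1$ and, by (3.2) and (3.3),

$$\|u\|^2=4\left(b^2+4m(1-b)^2+mJ\theta^2\right)\le4+68m(a-1)^2\le B^2.$$

Let $\chi_t=1$ if a member of $\mathcal C$ plays in match $t$, and $\chi_t=0$ otherwise. Such a player wins the match, so

$$\langle u,x^t\rangle=\omega b+s_t\left(2(1-b)\chi_t+\theta\right). \tag{3.6}$$

Consequently $\langle u,x^t\rangle-y_t=\omega b+s_t(1-b)(2\chi_t-1)\in[-1,1]$, and $u$ is consistent.

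The prediction $\hat y_t$ depends only on $s_1,\dots,s_{t-1}$ and the learner's randomness. The variable $\chi_t$ depends only on the signs of the proper ancestors of match $t$. Thus $(\hat y_t,\chi_t)$ is independent of $(\omega,s_t)$.

Given $\hat y_t$ and $\chi_t=1$, the value (3.6) equals each of $A$ and $-A$ with probability at least $1/4$. One of these two numbers is at distance at least $A>a$ from $\hat y_t$. Since $\sum_t\chi_t=mH$, the expected number of misses is at least $mH/4$. For each algorithm, some fixed choice of the signs therefore forces at least this many expected misses. ■

Taking $H=1$, $m=T$ and a tolerance sufficiently close to $1$ in the lemma shows, by monotonicity in the tolerance, that

$$M_a(T,B,0)\ge T/4\qquad\text{whenever } a\le1\text{ and }B>2. \tag{3.7}$$

**Theorem 3.2** *Let $a>1$, $B\ge10a$, $T\ge1$ and $K\ge0$, and let $\Psi$ be given by (1.1). Then*

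$$\Psi/2000\le M_a(T,B,K)\le300\,\Psi. \tag{3.8}$$

**Proof.** Write $M:=M_a(T,B,K)$ and $\Lambda:=\min\{T/D,1/(a-2)_+\}$.

We begin with the upper bound. Trivially $M\le T$. Theorem 2.3 with $L=\ln(2+T/D)$ gives

$$M\le10DL+3D+3K\le15D\ln(2+T/D)+3K. \tag{3.9}$$

If $a=2+\delta$ with $0<\delta\le1/2$, then $B^2\le9D/4$ and $2/\delta^2\le(2+1/\delta)^3$. Theorem 2.4 gives

$$M\le108D\ln(2+1/\delta)+4K. \tag{3.10}$$

If $a>5/2$, divide the labels and $u$ by $2a/5$, which creates no new outliers. Apply Theorem 2.4 with $\delta=1/2$ and scale the predictions back. This yields

$$M\le100(B/a)^2\ln8+4K\le300D\ln2+4K. \tag{3.11}$$

These estimates together prove $M\le300\Psi$.

For the lower bound, note that $D\ge100$. Put $m:=\min\{T,\lfloor D/100\rfloor\}$, and let $H$ be the largest integer with $2^H-1\le\max\{1,\Lambda\}$. The first two conditions in (3.2) are immediate if $H=1$, and follow from $J\le\Lambda$ if $H\ge2$. The third holds because $4+0.68B^2\le B^2$.

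By maximality, $2+\Lambda<2^{H+1}+1\le5^H$, so $H\ge\frac12\ln(2+\Lambda)$. Either $m=T$ or $m\ge D/200$. Hence Lemma 3.1 gives

$$\min\{T,D\ln(2+\Lambda)\}\le1600M. \tag{3.12}$$

Next present the example $(e_1,0)$ on the first $\min\{T,K\}$ rounds and $(0,0)$ afterwards. Each of those first rounds is a miss for at least one of $u=Be_1$ and $u=-Be_1$. Thus $\min\{T,K\}\le2M$. Adding this to (3.12) gives $\Psi\le1602M$. ■

### 3.1 Fixed dimension

Lemma 3.1 uses up to $3T+1$ dimensions. For $1<a<2$, logarithmically many dimensions already force logarithmic growth. The next theorem shows that, for fixed $a$ and $B$, the minimax value has order $\min\{n,\ln T\}$ once this minimum is large.

**Theorem 3.3** *Let $1<a<2$ and $B\ge4$. Then*

$$\frac12\left\lfloor\min\left\{\log_2(T+1),\frac{(2-a)^2n}{192}\right\}\right\rfloor\le M_a^n(T,B,0)\le3n\ln\left(1+\frac{2B}{a-1}\right). \tag{3.13}$$

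**Proof.** For the upper bound use rule (2.7), with $\mu_1$ uniform on the ball of radius $B+h$ about the origin. Let $\nu$ be uniform on the ball of radius $h$ about $u$. Inequality (2.9) holds throughout the support of $\nu$, so Lemma 2.2 gives $\operatorname{card}(E_a(u))\ln\frac32\le n\ln(1+B/h)$.

For the lower bound, let $H$ be the integer part in (3.13), assume $H\ge1$, and put $\zeta:=(2-a)/8$. There are $2^H$ unit vectors $v_i\in R^n$ with $|\langle v_i,v_j\rangle|\le\zeta$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm n^{-1/2}\}^n$ fail to have this property with probability at most $4^He^{-n\zeta^2/2}<1$.

Run one random tournament of depth $H$ as in Lemma 3.1, with winner $i^*$, and set

$$x^t:=\tfrac12(v_i-v_j),\qquad y_t:=s_ta/2,\qquad u:=\tfrac12(2+3a)\,v_{i^*}.$$

Then $\|u\|<4$. If $i^*$ plays in match $t$, then $a<s_t\langle u,x^t\rangle<1+a/2$. Otherwise $|\langle u,x^t\rangle|\le4\zeta=1-a/2$. So $u$ is consistent. By the independence argument of Lemma 3.1, each of the $H$ matches of $i^*$ is a miss with conditional probability at least $1/2$. ■

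## 4 Weight-vector algorithms

A *weight-vector algorithm* is a deterministic algorithm that selects $w^t\in R^n$ before seeing $x^t$ and predicts $\hat y_t=\langle w^t,x^t\rangle$. This includes [6, Algorithm 3.1] with any deterministic online rule for the steps. Let $W_a(T,B)$ be defined as $M_a(T,B,0)$, with the infimum restricted to these algorithms. A constant step with a dead zone turns out to be optimal among them.

**Algorithm 4.1** ***Constant-Step Regression***

**Initialization:** *Fix $a>1$ and $\eta>0$, and set $w^1=0$.*

**Iterative step:** *(1) Predict $\hat y_t=\langle w^t,x^t\rangle$ and observe $y_t$.*

*(2) Set $\tau_t=\eta$ if $|y_t-\hat y_t|>a-1$, and $\tau_t=0$ otherwise.*

*(3) Update: $w^{t+1}=w^t+\operatorname{sign}(y_t-\hat y_t)\tau_tx^t$.*

For $2<a<3$ and $\eta=a-2$, this belongs to the framework of [6], with $\gamma_1=1$ and $\kappa=\eta$.

**Lemma 4.2** *For every consistent $u$, Algorithm 4.1 satisfies*

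$$\operatorname{card}(E_a(u))\le\frac{\|u\|^2}{4\eta}+\frac T4(\eta+4-2a)_+. \tag{4.1}$$

**Proof.** A round with $\tau_t=0$ is not a miss. On any other round,

$$r_t:=\operatorname{sign}(y_t-\hat y_t)(\langle u,x^t\rangle-\hat y_t)>a-2>-a,$$

so $r_t>a$ if the round is a miss. Therefore

$$\|w^t-u\|^2-\|w^{t+1}-u\|^2\ge2\eta r_t-\eta^2\ge4\eta\,\mathbf 1[t\in E_a(u)]-\eta(\eta+4-2a).$$

Summing over the rounds with $\tau_t\neq0$ proves (4.1). ■

**Lemma 4.3** *Let $B\ge4$, let $1\le S\le T$ be an integer, and assume that $\rho:=B/(2\sqrt S)+2-a>0$. Then*

$$W_a(T,B)\ge\min\{S/2,\ S\rho/4\}. \tag{4.2}$$

**Proof.** Put $\theta:=B/(2\sqrt S)$ and $q:=\lfloor2/\rho\rfloor+1$. Then $2/q<\rho$ and $q\le\max\{2,4/\rho\}$. Take orthonormal vectors $e_1,\dots,e_q,f_1,\dots,f_S$, and let $p_j:=e_j-q^{-1}\sum_ie_i$.

The $p_j$ sum to zero. On round $t\le S$ we can therefore choose an index $j_t$ with $\langle w^t,p_{j_t}\rangle\le0$, and also a sign $s_t$ with $s_t\langle w^t,f_t\rangle\le0$. Present

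$$x^t:=(p_{j_t}+s_tf_t)/\sqrt2,\qquad y_t:=1-2/q+\theta.$$

Then $\|x^t\|\le1$ and $\hat y_t\le0$. Use $(0,0)$ on later rounds. Since the algorithm is deterministic, this sequence can be fixed in advance.

For $j=1,\dots,q$, let $u^j:=\sqrt2\,(2e_j+\theta\sum_ts_tf_t)$. Then $\|u^j\|^2=8+B^2/2\le B^2$ and

$$\langle u^j,x^t\rangle=2\cdot\mathbf 1[j=j_t]-2/q+\theta=y_t\pm1.$$

Every $u^j$ is thus consistent. Round $t\le S$ is a miss for $u^{j_t}$, because $2-2/q+\theta>2-\rho+\theta=a$. Hence some $u^j$ has at least $S/q$ misses. ■

**Theorem 4.4** *Let $1<a\le3$ and $B\ge4$, and put*

$$\Gamma:=\begin{cases}B\sqrt T+(2-a)T,&\text{if }a\le2,\\ \min\{B\sqrt T,\ B^2/(a-2)\},&\text{if }a>2.\end{cases}$$

*Then*

$$\tfrac1{100}\min\{T,\Gamma\}\le W_a(T,B)\le\min\{T,\Gamma\}. \tag{4.3}$$

**Proof.** The upper bound follows from Lemma 4.2 with $\eta=\max\{B/\sqrt T,a-2\}$.

For $a\le2$, Lemma 4.3 with $S=T$ gives $W_a(T,B)\ge\min\{T/2,\Gamma/8\}$.

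For $\delta:=a-2\in(0,1]$, take $S=\min\{T,\lfloor B^2/(16\delta^2)\rfloor\}\ge1$. Then $\rho\ge B/(4\sqrt S)$, so

$$W_a(T,B)\ge\min\{S/2,\ B\sqrt S/16\}.$$

If $S=T$, this suffices. Otherwise $S\ge B^2/(32\delta^2)$, and both terms are at least $B^2/(100\delta)\ge\Gamma/100$. ■

## 5 Polynomial-time algorithms

In this section the examples are rational, $T$ and $B$ are positive integers given in unary, and running time is measured against the total input length. At $a=2$, Algorithm 4.1 with a rational $\eta$ close to $B/\sqrt T$ runs in polynomial time and makes $O(B\sqrt T)$ misses. We show, conditionally, that no comparable bound is possible below $2$.

Let $P:\{\pm1\}^k\to\{\pm1\}$. Draw a seed $z\in\{\pm1\}^N$ uniformly. Independently draw uniform $k$-tuples $S_1,\dots,S_T$, each consisting of distinct indices in $\{1,\dots,N\}$. Write $z_S$ for the entries of $z$ indexed by $S$. Goldreich's generator outputs the pairs $(S_t,b_t)$ with $b_t=P(z_{S_t})$.

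**Assumption 5.1** *For every $C>0$ there are integers $k\ge2$ and $\alpha\ge C\sqrt k$, and a predicate $P$, with the following property. For $T=N^\alpha$, no randomized polynomial-time algorithm distinguishes the generator's output from pairs with independent uniform signs $b_t$, with advantage above $1/3$ for all large $N$.*

This follows from the conjecture of Applebaum and Lovett [3] on XOR-MAJ predicates. In the form recorded in [9, Section 2.2], that conjecture asserts the property for every integer $\alpha>1$ with $k=41\alpha+1$.

**Lemma 5.2** *Let $1<a<2$, $k\ge2$, $\zeta:=(2-a)/4$ and $d:=\lceil\sqrt{k/\zeta}\,\rceil$. There is a map $S\mapsto x(S)$ into the rational points of the unit ball of $R^n$, with $n\le2^kN^d$, computable in polynomial time for fixed $k$ and $a$, with the following property. For each $P$, $z$ and $\pi\in\{\pm1\}^k$, there is a vector $u^\pi$ of norm at most $2^{k+1}N^d$ such that*

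$$|\langle u^\pi,x(S)\rangle-aP(z_S)/2|\le1\quad\text{for all }S, \tag{5.1}$$

$$\langle u^\pi,x(S)\rangle=(1+a/2)P(z_S)\quad\text{whenever }z_S=\pi. \tag{5.2}$$

**Proof.** The Chebyshev polynomial $C_d$ satisfies $|C_d|\le1$ on $[-1,1]$ and $C_d(1+\xi)\ge1+d^2\xi$ for $\xi\ge0$. Hence

$$Q(j):=C_d\left(\frac{k-j}{k-1}\right)\Big/\,C_d\left(\frac k{k-1}\right)$$

satisfies $Q(0)=1$ and $|Q(j)|\le k/d^2\le\zeta$ for $j=1,\dots,k$. On the cube $\{\pm1\}^k$, expand

$$q_\pi(v):=Q\Big(\frac12\sum_{j=1}^k(1-\pi_jv_j)\Big)=\sum_{\operatorname{card}(J)\le d}c_{\pi,J}\prod_{j\in J}v_j,$$

where $J$ ranges over subsets of $\{1,\dots,k\}$. Since $|q_\pi|\le1$, Parseval's identity gives $\sum_Jc_{\pi,J}^2\le1$.

Index the coordinates of $R^n$ by pairs $(J,\iota)$ with $\operatorname{card}(J)\le d$ and $\iota:J\to\{1,\dots,N\}$. Let $x(S)$ equal $2^{-k}$ at the coordinates $(J,S|_J)$ and zero elsewhere. Define

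$$u^\pi_{(J,\iota)}:=2^k(1+a/2)P(\pi)\,c_{\pi,J}\prod_{j\in J}z_{\iota(j)}.$$

The bounds on the dimension and the norms follow, and

$$\langle u^\pi,x(S)\rangle=(1+a/2)P(\pi)q_\pi(z_S).$$

If $z_S=\pi$, this gives (5.2), and (5.1) holds with equality. Otherwise the left-hand side of (5.1) is at most $2\zeta+a/2=1$. ■

**Theorem 5.3** *Suppose that Assumption 5.1 holds, and fix $0<a<2$ and $c,\beta>0$. No randomized polynomial-time online algorithm satisfies*

$$\mathbb E\operatorname{card}(E_a(u))\le c\,(nB)^c\,T^{1-\beta} \tag{5.3}$$

*for all $n$, $B$ and $T$, all sequences of examples, and all consistent $u$ with $\|u\|\le B$.*

**Proof.** Suppose that such an algorithm exists. Increasing $a$, we may assume that it is rational and lies in $(1,2)$. Since $d\le2\sqrt{k/\zeta}$, Assumption 5.1 supplies $k$, $P$ and $\alpha$ with $\alpha\beta>2cd$.

Given $T=N^\alpha$ pairs $(S_t,b_t)$, run the algorithm on the examples $(x(S_t),ab_t/2)$ with $B=2^{k+1}N^d$. Let $X$ count the rounds with $\operatorname{sign}(\hat y_t)\ne b_t$, where $\operatorname{sign}(0):=1$.

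If the $b_t$ are independent uniform signs, then $X$ is binomial with parameters $T$ and $1/2$. Thus $\Pr(X<T/4)\to0$.

If the pairs come from the generator, then all $2^k$ vectors $u^\pi$ are consistent, by (5.1). By (5.2) and $1+a/2>a$, each round counted by $X$ is a miss for $u^\pi$ with $\pi=z_{S_t}$. Applying (5.3) to each $u^\pi$ gives

$$\mathbb EX/T\le2^kc\,(nB)^cT^{-\beta}=O(N^{2cd-\alpha\beta})\to0.$$

By Markov's inequality, $\Pr(X<T/4)\to1$. Testing whether $X<T/4$ therefore distinguishes the two cases in polynomial time with advantage tending to $1$, contrary to Assumption 5.1. ■
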